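# A short proof of the consistency of kernel-based quantile regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Christmann and Steinwart proved that kernel-based quantile regression is consistent, in probability and almost surely, when the response has a finite first moment. We derive both statements from one recursion for the tail probabilities of the risk. The recursion comes from replacing a single observation in the inequality that defines the estimator. The proof invokes no concentration inequality, law of large numbers, infinite-sample estimator or subdifferential calculus. It also admits smaller regularization parameters than the original theorem.

KEY WORDS: consistency; kernel; pinball loss; quantile regression; stability; tail recursion

## 1. INTRODUCTION

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ with distribution $P$ on $\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^m$ and $\mathcal Y\subset\mathbb R$ are closed. Fix $\tau\in(0,1)$. A number $q$ is a conditional $\tau$-quantile at $x$ if

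$$P(Y<q\,|\,x)\le\tau\le P(Y\le q\,|\,x)\tag{1}$$

Following Koenker and Bassett [1], such quantiles are estimated by means of the pinball loss $L_\tau(r):=\max\{\tau r,(\tau-1)r\}$. For $z=(x,y)$ and measurable $f:\mathcal X\to\mathbb R$, put

$$\ell(f,z):=L_\tau(y-f(x)),\qquad \mathcal R(f):=\int\ell(f,z)\,\mathrm dP(z)$$

The Bayes risk $\mathcal R^*$ is the infimum of $\mathcal R(f)$ over all measurable $f$.

Let $H$ be the reproducing kernel Hilbert space of a kernel $k$ on $\mathcal X$, and let $\lambda>0$. Kernel-based quantile regression (KBQR), due to Schölkopf *et al.* [2] and Takeuchi *et al.* [3], assigns to a data set $D=(z_1,\dots,z_n)$ the minimizer $f_{D,\lambda}\in H$ of

$$J_D(f):=\frac1n\sum_{i=1}^n\ell(f,z_i)+\lambda\|f\|_H^2\tag{2}$$

Write $D_n:=(Z_1,\dots,Z_n)$. Suppose that $\mathbb E|Y|<\infty$, that $k$ is bounded and measurable, and that $H$ is separable and dense in $L_1(\mu)$ for every distribution $\mu$ on $\mathcal X$. Christmann and Steinwart [4, Theorem 5] showed that

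$$\mathcal R(f_{D_n,\lambda_n})\to\mathcal R^*\tag{3}$$

in probability if $\lambda_n\to0$ and $\lambda_n^2n\to\infty$, and almost surely if in addition $\lambda_n^{2+\delta}n\to\infty$ for some $\delta>0$. They deduced convergence to the conditional quantile function [4, Theorem 6]. Their argument constructs an infinite-sample version of the estimator, represents it through a measurable selection of subgradients, and applies Hoeffding's inequality in Hilbert space.

The simplest earlier route that we know combines standard results on algorithmic stability. It has three steps.

1. Replacing one observation moves the estimator by at most $\beta=O(1/(\lambda n))$; see Bousquet and Elisseeff [5].
2. By symmetry of the sample, the expected risk is then at most $\mathcal R(g)+\lambda\|g\|_H^2+\beta$ for every $g\in H$; see Shalev-Shwartz and Ben-David [6, Chapter 13].
3. Markov's inequality gives convergence in probability. For almost sure convergence one also applies McDiarmid's inequality [7], which in turn rests on a martingale decomposition and Hoeffding's lemma.

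We show that the third step can be dropped. When the computation of the second step is restricted to a tail event of the risk $V:=\mathcal R(f_{D_n,\lambda})$, it yields

$$t\,\mathbb P(V>t)\le\big(\mathcal R(g)+\lambda\|g\|_H^2+\beta\big)\,\mathbb P(V>t-2\beta)\tag{4}$$

Iterating (4) gives geometric decay of the tail, and hence both modes of convergence at once.

Two further ideas from earlier work enter here. Feldman and Vondrák [8, Section 3], building on Bassily *et al.* [9], insert a data-dependent weight into the replacement argument. They treat bounded losses, and their weight comes from a differentially private choice among many independent samples. Our weight is the indicator of an event for a single sample. Arratia and Baxendale [10, Lemma 2.1] derive and iterate a recursion of the same form as (4) for random variables with a bounded size bias coupling. Our contribution is the direct derivation of (4) for a regularized risk minimizer, which we have not seen elsewhere.

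Section 2 records the deterministic facts about the estimator, and Section 3 states the recursion and the consistency theorems. The Appendix proves every statement without using results from the papers cited.

## 2. EXISTENCE AND STABILITY OF KBQR

From now on $k$ is measurable, $H$ is separable, and $\kappa:=\sup_x\sqrt{k(x,x)}<\infty$, as in [4]. Every $f\in H$ is then measurable and satisfies $\|f\|_\infty\le\kappa\|f\|_H$.

The pinball loss is non-negative, convex and 1-Lipschitz. In particular,

$$|\ell(f,z)-\ell(g,z)|\le|f(x)-g(x)|,\qquad z=(x,y)\tag{5}$$

Since $\ell(0,z)\le|y|$, the condition $\mathbb E|Y|<\infty$ makes $\mathcal R^*$ finite, and likewise $\mathcal R(f)$ for every $f\in H$.

The following lemma is known. Up to its constant, (6) is the stability bound of Bousquet and Elisseeff [5].

*Lemma 1*
For every data set $D$ of size $n$ and every $\lambda>0$, the functional (2) has exactly one minimizer $f_{D,\lambda}\in H$, and $(D,x)\mapsto f_{D,\lambda}(x)$ is measurable. If $D$ and $D'$ differ in at most one entry, then

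$$\|f_{D,\lambda}-f_{D',\lambda}\|_\infty\le\beta:=\frac{2\kappa^2}{\lambda n}\tag{6}$$

By uniqueness, $f_{D,\lambda}$ does not depend on the order of the observations.

## 3. MAIN RESULTS

The probabilistic work is contained in the next proposition.

*Proposition 2*
Assume $\mathbb E|Y|<\infty$. Let $n\ge1$, $\lambda>0$ and $V:=\mathcal R(f_{D_n,\lambda})$, and let $\beta$ be as in (6). Then (4) holds for all $g\in H$ and $t>0$.

Risk consistency follows by taking for $g$ a function whose risk is close to $\mathcal R^*$.

*Theorem 3*
Assume that $\mathbb E|Y|<\infty$ and that $H$ is dense in $L_1(P_X)$. Let $\lambda_n>0$ satisfy $\lambda_n\to0$ and $\lambda_nn\to\infty$. Then (3) holds in probability. If also $\lambda_nn/\ln n\to\infty$, then (3) holds almost surely.

To measure the distance from the quantile function we use, as in [4], the quantity $\|f\|_0:=\int\min\{1,|f|\}\,\mathrm dP_X$.

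*Theorem 4*
Suppose, in addition to the assumptions of Theorem 3, that (1) has a unique solution $f^*(x)$ for $P_X$-almost every $x$. Then

$$\|f_{D_n,\lambda_n}-f^*\|_0\to0$$

in probability. The convergence is almost sure if $\lambda_nn/\ln n\to\infty$.

These results contain Theorems 5 and 6 of [4]. Indeed, $\lambda_n^2n\to\infty$ implies $\lambda_nn\ge\sqrt n$ for large $n$, so both of our growth conditions hold. In particular, the extra assumption $\lambda_n^{2+\delta}n\to\infty$ is not needed for almost sure convergence.

The wider range of $\lambda_n$ arises because (4) gives a tail bound of the form $\exp(-c\lambda_nn)$. Both the proof in [4] and the three-step argument of Section 1 give $\exp(-c\lambda_n^2n)$. We claim no priority for the wider range itself. It can also be reached with Rademacher averages [11], at the cost of symmetrization, the contraction principle, McDiarmid's inequality and a law of large numbers to control $\|f_{D_n,\lambda_n}\|_H$. Sharper finite-sample bounds for stable algorithms with bounded losses, with considerably longer proofs, are due to Klochkov and Zhivotovskiy [12] and Nguyen-Cung and Nguyen [13].

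The passage from Theorem 3 to Theorem 4 is a special case of the self-calibration principle of Steinwart [14], which we verify directly from convexity. For the stronger conclusion of convergence in $L_1(P_X)$, see Hable and Christmann [15] and Köhler [16].

## 4. CONCLUSION

Weak and strong consistency of KBQR both follow from one replacement of an observation. Lemma 1 and Proposition 2 use only that the loss is non-negative, convex and Lipschitz continuous with $\mathcal R(0)<\infty$. They therefore apply also to the hinge and $\varepsilon$-insensitive losses.

Non-negativity allows us to enlarge an event under an expectation, and this is why an unbounded response needs no truncation. For the same reason, the proof does not directly cover the shifted loss $L_\tau(y-t)-L_\tau(y)$ suggested at the end of [4].

## APPENDIX

*Proof of Lemma 1*
Orthogonal projection onto the span of $k(\cdot,x_1),\dots,k(\cdot,x_n)$ preserves the values $f(x_i)$ and does not increase $\|f\|_H$. On this finite-dimensional space $J_D$ is continuous and coercive. Hence $J_D$ has a minimizer $f$ in $H$. For $h\in H$, convexity of the loss and the parallelogram law give

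$$J_D(f)\le J_D\Big(\frac{f+h}2\Big)\le\frac{J_D(f)+J_D(h)}2-\frac\lambda4\|h-f\|_H^2$$

Thus

$$\frac\lambda2\|h-f\|_H^2\le J_D(h)-J_D(f)\tag{A1}$$

which shows uniqueness.

Let $D'$ arise from $D$ by replacing the entry $z$ with $z'$, and put $f':=f_{D',\lambda}$. Add (A1) with $h=f'$ to the corresponding inequality for $D'$ with $h=f$. The penalties and the common observations cancel, and (5) gives

$$\lambda\|f-f'\|_H^2\le\frac{\ell(f',z)-\ell(f,z)+\ell(f,z')-\ell(f',z')}{n}\le\frac{2\kappa}n\|f-f'\|_H$$

This proves (6).

For measurability, let $(h_j)$ be dense in $H$. For $r\in\mathbb N$, the first index $j=j_r(D)$ with $J_D(h_j)<\inf_iJ_D(h_i)+1/r$ is a measurable function of $D$. By (A1), $f_{D,\lambda}(x)=\lim_{r\to\infty}h_{j_r(D)}(x)$ for all $D$ and $x$. □

*Proof of Proposition 2*
Write $f:=f_{D_n,\lambda}$ and $A:=\{V>t-\beta\}$. From $J_{D_n}(f)\le J_{D_n}(g)$ we get

$$\frac1n\sum_{i=1}^n\ell(f,Z_i)\le\frac1n\sum_{i=1}^n\ell(g,Z_i)+\lambda\|g\|_H^2$$

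Multiply by $\mathbf 1_A$ and take expectations. Since $f$ and $A$ are invariant under permutations of the sample, the $n$ terms of each sum contribute equally. Therefore

$$\mathbb E\big[\mathbf 1_A\,\ell(f,Z_1)\big]\le\mathbb E\big[\mathbf 1_A\big(\ell(g,Z_1)+\lambda\|g\|_H^2\big)\big]\tag{A2}$$

Let $f'$ be the estimator computed from $(Z_{n+1},Z_2,\dots,Z_n)$, and put $V':=\mathcal R(f')$. Then $f'$ is independent of $Z_1$, and $V'$ has the same distribution as $V$. By (5) and (6), we have $\ell(f',Z_1)\le\ell(f,Z_1)+\beta$ and $|V-V'|\le\beta$. The latter implies

$$\{V'>t\}\subset A\subset\{V'>t-2\beta\}$$

As the loss is non-negative, it follows that

$$\begin{aligned}
t\,\mathbb P(V'>t)\le\mathbb E\big[\mathbf 1_{\{V'>t\}}V'\big]
&=\mathbb E\big[\mathbf 1_{\{V'>t\}}\,\ell(f',Z_1)\big]\\
&\le\mathbb E\big[\mathbf 1_A\big(\ell(f,Z_1)+\beta\big)\big]\\
&\le\mathbb E\big[\mathbf 1_{\{V'>t-2\beta\}}\big(\ell(g,Z_1)+\lambda\|g\|_H^2+\beta\big)\big]\\
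&=\big(\mathcal R(g)+\lambda\|g\|_H^2+\beta\big)\,\mathbb P(V'>t-2\beta)
\end{aligned}$$

Both equalities come from integrating out $Z_1$. The second line uses the first inclusion. The third line uses (A2) and then the second inclusion. □

*Proof of Theorem 3*
Fix $\varepsilon>0$, and set $a:=\mathcal R^*+\varepsilon$ and $b:=\mathcal R^*+2\varepsilon$. Choose a measurable $h$ with $\mathcal R(h)<a$. It belongs to $L_1(P_X)$, because

$$|h(x)|\le|y|+\frac{\ell(h,z)}{\min\{\tau,1-\tau\}}$$

By (5) and the denseness of $H$, there is a $g\in H$ with $\mathcal R(g)<a$.

Put $G_n(t):=\mathbb P(\mathcal R(f_{D_n,\lambda_n})>t)$ and $\beta_n:=2\kappa^2/(\lambda_nn)$, where $\kappa>0$ by denseness. Since $\lambda_n\to0$ and $\beta_n\to0$, we have $\mathcal R(g)+\lambda_n\|g\|_H^2+\beta_n\le a$ for all large $n$. For these $n$, Proposition 2 gives

$$G_n(t)\le\frac ab\,G_n(t-2\beta_n),\qquad t\ge b$$

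Apply this at $t=b+\varepsilon-2j\beta_n$ for $j=0,\dots,\lfloor\varepsilon/(2\beta_n)\rfloor$, and bound the last probability by 1. We obtain

$$G_n(\mathcal R^*+3\varepsilon)\le\Big(\frac ab\Big)^{\varepsilon/(2\beta_n)}=\exp(-c\lambda_nn),\qquad c:=\frac{\varepsilon\ln(b/a)}{4\kappa^2}>0$$

This bound tends to zero. As no risk is smaller than $\mathcal R^*$, (3) holds in probability. If $\lambda_nn/\ln n\to\infty$, the bound is eventually at most $n^{-2}$. The Borel–Cantelli lemma, applied for $\varepsilon=1,\frac12,\frac13,\dots$, then gives almost sure convergence. □

*Proof of Theorem 4*
We discard the $P_X$-null set on which the quantile is not unique or $\int|y|\,\mathrm dP(y|x)=\infty$. The function $f^*$ is measurable, since $f^*(x)\le q$ is equivalent to $P(Y\le q\,|\,x)\ge\tau$.

The conditional risk $C_x(q):=\int L_\tau(y-q)\,\mathrm dP(y|x)$ is finite and convex. By dominated convergence, its left and right derivatives are $P(Y<q\,|\,x)-\tau$ and $P(Y\le q\,|\,x)-\tau$. In view of (1), its only minimizer is $f^*(x)$. Hence $e(x,q):=C_x(q)-C_x(f^*(x))$ is positive for $q\ne f^*(x)$, and every measurable $f$ satisfies

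$$\mathcal R(f)-\mathcal R^*=\int e(x,f(x))\,\mathrm dP_X(x)$$

Fix $\varepsilon>0$ and define

$$\Delta(x):=\min\{e(x,f^*(x)-\varepsilon),\,e(x,f^*(x)+\varepsilon)\}>0$$

Choose $\eta>0$ with $P_X(\Delta<\eta)\le\varepsilon$. By convexity, $|q-f^*(x)|\ge\varepsilon$ implies $e(x,q)\ge\Delta(x)$. Consequently,

$$\min\{1,|f(x)-f^*(x)|\}\le\varepsilon+\mathbf 1_{\{\Delta(x)<\eta\}}+\frac{e(x,f(x))}\eta$$

Integration gives

$$\|f-f^*\|_0\le2\varepsilon+\frac{\mathcal R(f)-\mathcal R^*}\eta$$

Here $\varepsilon$ is arbitrary and $\eta$ does not depend on $f$, so both assertions follow from Theorem 3. □
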